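# The Price of Splitting: Lower Bounds for Overlay Strategies in Survivable Network Design

Claude

*Autonomous unpublished manuscript*

## Abstract

A simple way to design a survivable network with edge duplication is to split the connectivity requirements into small parts, solve the parts separately, and superimpose the solutions. Balakrishnan, Magnanti, and Mirchandani proved a worst-case bound for one such method, an overlay of nested Steiner forests. We study how much any other splitting can gain on nonunitary problems. If the connectivity levels above 1 are even and each divides the next, it gains nothing in the worst case: their bound is exactly the worst-case ratio of the cheapest forest overlay to the optimum. Now let the parts have requirements up to $q$, and let the largest requirement $K\ge q$ be a power of two. The worst-case ratio of the cheapest split design is then at least $\log(2K)/\log(2q)$, and a simple heuristic attains this order. Finally, for fixed $q$ and $K$, approximating the cheapest split design within $\log(2K)/(128\log(2q))$ is NP-hard, in the sense that any smaller guarantee implies P = NP. The heuristic therefore has the best possible order even when compared only with other split designs.

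## 1. Introduction

A network that must survive link failures is easier to plan and operate when it consists of simple layers. Suppose each layer is a forest with its own links, and two customers are connected in $r$ layers. After any $r-1$ link failures, one of their preplanned routes is still intact. Itai and Rodeh [1988] developed this multi-tree view of reliability. We ask what such layering costs.

In the survivable network design (SND) problem with edge duplication, we are given a graph with nonnegative edge costs and an integer requirement $r_{uv}$ for each pair of nodes. We seek the cheapest multiset of edges containing $r_{uv}$ edge-disjoint paths between every $u$ and $v$. The problem is *nonunitary* when the pairs with positive requirements form several components. Balakrishnan, Magnanti, and Mirchandani [1994] study the *multi-connected network with branches* (MNB) problem, in which each component contains a node whose largest requirement is 1.

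Let $Q=\{1=\rho_1<\rho_2<\dots<\rho_m\}$, with $m\ge2$, be the set of positive requirements. Put $\rho_0=0$ and $\eta_k=\rho_k-\rho_{k-1}$. Their *forest+forest* heuristic buys, for each $k$, $\eta_k$ copies of a forest connecting the pairs with requirement at least $\rho_k$. By their Corollary 12, its cost is at most

$$\omega(Q)=1+2\sum_{k=2}^{m}\frac{\eta_k}{\rho_k} \tag{1.1}$$

times the optimum. For $Q=\{1,\dots,K\}$, this factor grows as $2\ln K$. They also suggest other ways to split the requirements, such as peeling off one level or dividing every requirement in a fixed proportion.

Jain [2001] later gave a 2-approximation for SND, but his solutions have no layered structure. The limits of splitting are less well understood. Goemans and Bertsimas [1993] gave tight analyses of two particular nested heuristics. Such analyses do not bound other splittings, like the binary expansion of Agrawal, Klein, and Ravi [1995]. The distinction matters: when all requirements share a common node, some non-nested overlay is within a factor of 2 of the optimum (see Section 2).

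The closest earlier lower bound that we know is due to Könemann et al. [2017]. While studying the prize-collecting Steiner forest relaxation, they analyzed distributions of forests that connect pairs with two prescribed probabilities. Their bound of $4-4/l$ corresponds to $\omega(\{1,2,l\})$ in our setting. They left open whether a constant bound holds for arbitrarily many levels.

Section 2 defines split designs whose parts have requirements at most $q$, and gives a bounding principle and a heuristic. Section 3 shows that, for divisible sets $Q$ as defined below, the worst-case ratio of the cheapest split design to the optimum is at least $\omega(Q)/(1+\log_2q)$. For $q=1$ this equals (1.1). The proof extends the recursive attachment idea of Könemann et al. to any number of levels and any $q$. Section 4 considers problems that do have a cheap split design, and shows that finding one is NP-hard to within a factor of the same logarithmic order.

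**Notation:**

All problems permit edge duplication. A *design* $H$ is a multiset of edges. Its cost is $c(H)$, and $\lambda_H(u,v)$ is the largest number of edge-disjoint $u$-$v$ paths it contains. We write $Z$ for the optimal SND cost, $Z^{LP}$ for the value of the cutset relaxation, and $K$ for the largest requirement. Let $\mathcal H_n=1+\frac12+\dots+\frac1n$. We call $Q$ *divisible* if $\rho_2$ is even and $\rho_k$ divides $\rho_{k+1}$ for every $k<m$.

## 2. Bounding by Pricing

For an integer $q\ge1$, a **$q$-split design** is a finite list of designs $H_1,H_2,\dots$ satisfying

$$\sum_t \min\{q,\lambda_{H_t}(u,v)\}\ \ge\ r_{uv}\qquad\text{for all pairs } u,v. \tag{2.1}$$

Its cost is $\sum_t c(H_t)$, and $S_q$ denotes the least such cost. Thus $Z\le S_q\le S_1$. For $q=1$ we may take every $H_t$ to be a forest, and we speak of a *forest overlay*.

Suppose a method covers $r$ by a sum of integer requirement matrices with entries at most $q$, and superimposes solutions to these subproblems. It then produces a $q$-split design. This is true however many subproblems it uses and however it selects and solves them.

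Our lower bounds put prices on pairs so that no single design earns much more than it costs. Given prices $\pi_{uv}\ge0$, define the *revenue* of $H$ as

$$\operatorname{rev}(H)=\sum_{\{u,v\}}\pi_{uv}\min\{q,\lambda_H(u,v)\}.$$

**Proposition 1:**

If $\operatorname{rev}(H)\le\Lambda\,c(H)$ for every design $H$, then $S_q\ge\Lambda^{-1}\sum\pi_{uv}r_{uv}$.

**Proof:**

Multiplying (2.1) by $\pi_{uv}$ and summing gives $\sum\pi_{uv}r_{uv}\le\sum_t\operatorname{rev}(H_t)\le\Lambda\sum_tc(H_t)$. ♦

As a benchmark, we use the following extension of the forest+forest heuristic.

**Harmonic Splitting heuristic:**

*Step 1:* Set $r^0_{uv}=\min\{q,r_{uv}\}$. For $t=1,\dots,K$, set $r^t_{uv}=\min\{q,\lfloor r_{uv}/(t\mathcal H_q)\rfloor\}$.

*Step 2:* For each $t$, apply the algorithm of Jain [2001] to the requirements $r^t$. It returns a design $H_t$ costing at most twice the value of their cutset relaxation.

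**Proposition 2:**

In time polynomial in $K$ and the input size, the heuristic finds a $q$-split design of cost at most $(2+2\mathcal H_K/\mathcal H_q)\,Z^{LP}$, for any $q\le K$.

**Proof:**

Fix a pair with requirement $r$. The sum $\sum_{t\ge1}r^t$ counts the pairs of positive integers $(t,j)$ with $j\le q$ and $tj\mathcal H_q\le r$. It therefore equals $\sum_{j\le q}\lfloor r/(j\mathcal H_q)\rfloor$, which is nonnegative and exceeds $r-q$. Adding $r^0$ gives at least $r$, so (2.1) holds.

An optimal fractional solution for $r$ is feasible for $r^0$. After division by $t\mathcal H_q$, it is feasible for $r^t$. Summing Jain's guarantee over $t$ gives the bound. ♦

**Observations:**

(i) *Rooted problems have cheap overlays.* Suppose every positive requirement involves a node $o$. Bang-Jensen, Frank, and Jackson [1995] proved that an Eulerian digraph has arc-disjoint arborescences rooted at $o$ such that each node $v$ lies in $\lambda(o,v)$ of them. Applying this result to an optimal design with each edge replaced by two opposite arcs gives $S_1\le2Z$. So no rooted example can give the bounds we seek.

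(ii) *Our instances can be put in nonunitary MNB form.* For each pair with $r_{uv}>0$, attach new leaves $u'$ to $u$ and $v'$ to $v$ by zero-cost edges, and move the requirement to $\{u',v'\}$. If $r_{uv}\ge2$, attach another zero-cost leaf $u''$ to $u$ and set $r_{u'u''}=1$. Since the new edges can be duplicated for free, neither $Z$ nor $S_q$ changes. We apply this transformation without further mention.

## 3. Worst-case Analysis of Split Designs

We first show how to remove the advantage of treating nodes of the same level differently. We then construct a rooted problem that is expensive for splittings that treat them alike.

### 3.1 Chaining rooted problems

A *base problem* $B$ consists of a connected graph with positive edge costs, a root $o$, and nonempty sets $C_1\supseteq\dots\supseteq C_m$ of non-root nodes. Each node of $C_k$ requires at least $\rho_k$ edge-disjoint paths to $o$. For a design $H$ in $B$, let

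$$a_k(H)=\min\Big\{q,\ \min_{v\in C_k}\lambda_H(o,v)\Big\}.$$

This quantity credits $H$ only for the connectivity it gives to all of $C_k$.

**Proposition 3:**

Suppose $w_1,\dots,w_m\ge0$ satisfy $\sum_kw_ka_k(H)\le c(H)$ for every design $H$ in $B$. For every $\varepsilon>0$, there is a problem with requirement set $Q$ for which

$$Z\le Z(B)\qquad\text{and}\qquad S_q\ge(1-\varepsilon)\sum_kw_k\rho_k .$$

Its graph consists of scaled copies of $B$ joined in a tree-like fashion at cut nodes.

**Proof:**

*Construction.* Fix an integer $s\ge2$, and let $g=s^2$ and $n=|C_1|$. Each copy $X$ of $B$ will have a weight $\alpha_X$, which multiplies its edge costs. The nodes of $C_k$ in $X$ are its *$k$-ports*, and each has weight $\alpha_X/|C_k|$.

We construct rooted graphs $A_{m+1},A_m,\dots,A_1$, each made of copies of total weight 1. Let $A_{m+1}$ be one copy of $B$, with no requirements. The graph $A_k$ consists of $g$ generations of replicas of $A_{k+1}$.

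- Generation 1 is a single replica scaled by $1/g$. Its root is the root of $A_k$.
- For $d=2,\dots,g$, we attach one replica at each $k$-port of generation $d-1$. We identify the replica's root with the port and scale the replica by the port's weight. These replicas form generation $d$.

Every generation has weight $1/g$. Each $k$-port of generation $g$ forms a *level-$k$ pair* with the root of $A_k$. This pair has requirement $\rho_k$, and its *mass* is $g$ times the weight of the port. Each replica also keeps its own pairs of levels above $k$, with their masses scaled along with the replica. Our problem is $A_1$. Its pairs of each level have total mass 1.

*Upper bound on $Z$.* Install an optimal design for $B$ in every copy, at total cost $Z(B)$. Within $A_k$, every attachment is made at a node of $C_j\subseteq C_k$ for some $j\ge k$. The route between the ends of a level-$k$ pair therefore crosses a chain of copies, each from its root to a node of $C_k$. Each copy supplies $\rho_k$ edge-disjoint paths, so the design is feasible.

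*Lower bound on $S_q$.* Fix a design $H$ in $A_1$, and let $H_X$ be its restriction to the copy $X$, viewed as a design in $B$. Then $c(H)=\sum_X\alpha_Xc(H_X)$. For $1\le j\le q$, define

- $\varphi_{kj}$, the mass of level-$k$ pairs having at least $j$ edge-disjoint paths in $H$;
- $F_{kj}$, the weight of the copies with $a_k(H_X)\ge j$, which we call *full*;
- $T$, the weight of the copies with $H_X\neq\emptyset$.

We claim that

$$\Big(1-\frac1s\Big)\varphi_{kj}\ \le\ F_{kj}+\frac ns\,T. \tag{3.1}$$

The graph $A_1$ is an edge-disjoint union of scaled replicas of $A_k$, and a simple path between two nodes of a replica stays inside it. Both sides of (3.1) add over these replicas, so it suffices to consider $A_k$ itself.

Call a node *reached* if it is the root of $A_k$ or has $j$ edge-disjoint paths to that root. Call a copy *live* if its root is reached. In generation $d$, let $x_d/g$ be the weight of the reached $k$-ports and $f_d/g$ the weight of the full copies. Set $x_0=1$, and note that $\varphi_{kj}=x_g$.

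A copy can be live only if the root of its replica of $A_{k+1}$ is reached. Hence the live copies of generation $d$ weigh at most $x_{d-1}/g$. Only live copies have reached ports. In a copy that is not full, at least a fraction $1/n$ of the $k$-ports are unreached. Consequently,

$$x_d\le x_{d-1}\qquad\text{and}\qquad x_d\le\Big(1-\frac1n\Big)x_{d-1}+\frac{f_d}{n}.$$

The second inequality says that $f_d\ge x_d-(n-1)(x_{d-1}-x_d)$. Summing over $d=s+1,\dots,g$ gives

$$gF_{kj}\ \ge\ (g-s)x_g-nx_s .$$

A copy with a reached port has $H_X\ne\emptyset$, so $gT\ge x_1+\dots+x_s\ge sx_s$. These two inequalities prove (3.1).

Now price each level-$k$ pair at $w_k$ times its mass. Then $\sum\pi_{uv}r_{uv}=\sum_kw_k\rho_k$ and $\operatorname{rev}(H)=\sum_kw_k\sum_j\varphi_{kj}$. By hypothesis,

$$\sum_kw_k\sum_jF_{kj}=\sum_X\alpha_X\sum_kw_ka_k(H_X)\le c(H).$$

Also $T\le c(H)/c_{\min}$, where $c_{\min}$ is the least edge cost in $B$. Therefore (3.1) implies

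$$\Big(1-\frac1s\Big)\operatorname{rev}(H)\le\Big(1+\frac{qn\sum_kw_k}{s\,c_{\min}}\Big)c(H).$$

For large $s$, Proposition 1 gives the result. ♦

### 3.2 The base problem

Let $Q$ be divisible, and put $\kappa_k=\lceil\rho_k/2\rceil$. Then $\kappa_1=1$, and each ratio $b_k=\kappa_{k+1}/\kappa_k$ is a positive integer. Fix an integer $M\ge3$.

Let $G_m$ be a cycle through $o$ with $M$ edges of cost $1/M$. For $k=m-1,\dots,1$, form $G_k$ by replacing each edge $e$ of $G_{k+1}$ with $b_k$ parallel paths, each having $M$ edges of cost $c_e/M$. The total edge cost of $G_k$ is $W_k=\kappa_m/\kappa_k$. Put $W_{m+1}=0$.

The base problem $B$ has graph $G_1$, and $C_k$ is the set of non-root nodes of $G_k$. For an edge $e$ of $G_k$, let $B_e$ be the subgraph of $G_1$ that replaces it.

Each $G_k$ is 2-edge-connected, and $B_e$ contains $\kappa_k$ edge-disjoint paths between the ends of $e$. Buying every edge of $G_1$ once thus gives each node of $C_k$ at least $2\kappa_k\ge\rho_k$ paths to $o$. Hence

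$$Z(B)\le W_1=\kappa_m. \tag{3.2}$$

**Proposition 4:**

Every design $H$ in this base problem satisfies

$$\sum_{k=1}^m(W_k-W_{k+1})\,a_k(H)\ \le\ (1+\log_2q)\,\frac{c(H)}{1-1/M}.$$

**Proof:**

Write $a_k=a_k(H)$ and $\gamma=c(H)/(1-1/M)$. We may assume $\gamma>0$.

The edges of $G_k$ are partitioned into paths of $M$ edges (one closed path if $k=m$). The interior nodes of these paths belong to $C_k$ and have degree two in $G_k$. For an edge $e$ of $G_k$, let $y_e$ be the largest number of edge-disjoint paths joining its ends in $H\cap B_e$. Every such path costs at least $c_e$.

Take distinct edges $e,e'$ on one of the $M$-edge paths. Minimum cuts in $H\cap B_e$ and $H\cap B_{e'}$ together separate a node of $C_k$ from $o$. So $y_e+y_{e'}\ge a_k$. All but at most one of the $M$ edges therefore have $y_e\ge\lceil a_k/2\rceil$, which gives $\gamma\ge\lceil a_k/2\rceil W_k$.

Put $\xi_k=qW_k/\gamma$. We have shown that $a_k=0$ if $\xi_k>q$, and that $a_k\le q\min\{1,2/\xi_k\}$ always. Define $\Psi(\xi)=\xi$ for $0\le\xi\le2$ and $\Psi(\xi)=1+\log_2\xi$ for $\xi\ge2$. We claim that

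$$(\xi_k-\xi_{k+1})\min\{1,2/\xi_k\}\ \le\ \Psi(\xi_k)-\Psi(\xi_{k+1}). \tag{3.3}$$

If $\xi_k\le2$, equality holds. If $\xi_k>2$ and $k=m$, the claim is $2\le\Psi(\xi_m)$. In the remaining cases write $b=b_k$, so that $\xi_{k+1}=\xi_k/b$.

- If $\xi_k\ge2b$, the claim is $2-2/b\le\log_2b$. This holds for every positive integer $b$.
- If $2\le\xi_k\le2b$, the claim is $2-2/b+\xi_k/b\le1+\log_2\xi_k$. This holds at both ends of the interval by the earlier cases, and so holds throughout by concavity.

The $k$th term of the sum in the proposition is at most $\gamma$ times the left side of (3.3). Summing over the indices with $\xi_k\le q$ gives at most $\gamma\Psi(q)$. Finally, $\Psi(q)=1+\log_2q$ for every integer $q\ge1$. ♦

**Theorem 5:**

For every divisible set $Q$, integer $q\ge1$, and $\varepsilon>0$, there is a nonunitary MNB problem with edge duplication and requirement set $Q$, on a graph of treewidth two, for which

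$$\frac{S_q}{Z}\ \ge\ \frac{\omega(Q)}{1+\log_2q}-\varepsilon .$$

**Proof:**

By Proposition 4, the weights $w_k=(W_k-W_{k+1})(1-1/M)/(1+\log_2q)$ satisfy the hypothesis of Proposition 3. Summation by parts gives

$$\sum_k(W_k-W_{k+1})\rho_k=\sum_kW_k\eta_k=\kappa_m\,\omega(Q).$$

Apply Proposition 3 with a small error, use (3.2), and take $M$ large. Series and parallel replacements, joins at cut nodes, and added leaves all keep the treewidth at two. ♦

### 3.3 Some implications

Combining Theorem 5 with the guarantee (1.1) determines the worst case exactly for forest overlays.

**Corollary 6:**

If $Q$ is divisible, the supremum of $S_1/Z$ over nonunitary MNB problems with edge duplication and requirement set $Q$ equals $\omega(Q)$.

For these sets, neither a different splitting nor exact Steiner forest solutions can improve (1.1). A stronger linear programming formulation cannot do so either, since the denominator is the integer optimum. For instance, the bound $3-2/\rho$ for $Q=\{1,\rho\}$ is best possible for every even $\rho$.

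For $Q=\{1,2,4,\dots,2^p\}$ we have $\omega(Q)=1+p$. Together with Proposition 2, this gives the following result.

**Corollary 7:**

Let $K\ge2$ and $1\le q\le K$. Over MNB problems with edge duplication and requirements at most $K$,

$$\frac{1+\lfloor\log_2K\rfloor}{1+\log_2q}\ \le\ \sup\frac{S_q}{Z}\ \le\ 2+\frac{2\mathcal H_K}{\mathcal H_q}.$$

(i) **Complete connectivity.** Missing levels can be added on zero-cost pairs, so the lower bound also applies to $Q=\{1,\dots,K\}$. For large $K$, no forest overlay can reduce the bound $2\mathcal H_K-1$ by a factor of more than $2\ln2+o(1)\approx1.39$.

(ii) **Dividing.** A method that divides the requirements into parts and has a constant worst-case ratio must leave parts with requirement $K^{\Omega(1)}$.

(iii) **Packing.** Lau [2005] proved that if given pairs are all $32k$-edge-connected, then $k$ edge-disjoint forests each connect all of them. No constant $C$ gives the nonuniform analogue, in which $\lambda(u,v)\ge Cr_{uv}$ would yield edge-disjoint forests connecting each pair $r_{uv}$ times. Applied to $C$ copies of an optimal design, such a statement would imply $S_1\le CZ$.

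## 4. Complexity of Finding a Good Splitting

The problems of Section 3 have no cheap split design. We might still hope to find one whenever it exists. The next theorem rules this out.

**Theorem 8:**

Fix integers $q,L\ge1$ and let $K=2^{L-1}$. There is a polynomial reduction from satisfiability to MNB problems with edge duplication and requirements at most $K$ such that

(a) satisfiable formulas give $S_1\le16\cdot2^L$;

(b) unsatisfiable formulas give $S_q\ge L\,2^L/(8+\log_2q)$.

Thus, unless P = NP, no polynomial algorithm approximates $S_q$ on these problems within a factor smaller than $\log_2(2K)/\big(16(8+\log_2q)\big)$.

This factor is at least $\log(2K)/(128\log(2q))$. For $q\le K$, Proposition 2 therefore has the best possible order.

The reduction follows the long-code pattern of Khot et al. [2007]. The additional difficulty is that a split design must serve *every* pair, whereas the usual tests reject some pairs even for a correct labeling. We arrange that each pair passes at least one of four versions of the test.

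### 4.1 Preliminaries

A *game* is a bipartite multigraph with a probability distribution on its edges and, for each edge $e=(u,v)$, a map $\sigma_e$ from left labels to right labels. A labeling satisfies $e$ if $\sigma_e$ sends the label of $u$ to the label of $v$. The *value* of the game is the largest probability of satisfying a random edge. Vertices are weighted by their marginal probabilities.

We use two published results.

**Fact A** (2-to-1 Games Theorem; Dinur et al. [2018], completed by Khot, Minzer, and Safra [2023]). For every $\delta'>0$, there are fixed label sets for which it is NP-hard to distinguish games of value at least $1-\delta'$ from games of value at most $\delta'$, when every right label has exactly two preimages under every $\sigma_e$.

For a finite set $\Omega$ and $f:\Omega^R\to[0,1]$, let $I_a^{\le k}(f)$ denote the degree-$k$ influence of coordinate $a$ under the uniform distribution. These influences are nonnegative and sum to at most $k$.

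**Fact B** (Dinur, Mossel, and Regev [2009], Theorem 3.1). Let $N$ be a symmetric Markov operator on $\Omega$ whose largest nontrivial eigenvalue in absolute value is $1/2$. For every $\varepsilon>0$, there are $\tau>0$ and $k$, independent of $R$, with the following property. If $f,f':\Omega^R\to[0,1]$ have means $\mu,\nu$, and no coordinate has degree-$k$ influence at least $\tau$ in both, then

$$\langle f,N^{\otimes R}f'\rangle\ \le\ \tfrac12\big(\mu^{4/3}+\nu^{4/3}\big)+\varepsilon. \tag{4.1}$$

In the cited theorem, the main term is the probability that two $\frac12$-correlated Gaussians fall in half-lines of measures $\mu$ and $\nu$. Gaussian hypercontractivity (O'Donnell [2014], Chapter 11) bounds it by $(\mu\nu)^{2/3}$, which gives (4.1).

We first strengthen the completeness in Fact A, using the tuple construction of Khot and Regev [2008].

**Proposition 9:**

For every $\delta\in(0,1)$, there is an $R$ such that it is NP-hard to distinguish the following cases for games with $R$ labels on each side and bijective maps.

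*Yes:* There are a set $U_0$ of left vertices of weight at most $\delta$, a left labeling $\ell$, and right labelings $\ell_0,\ell_1$ such that every edge not incident to $U_0$ is satisfied by $(\ell,\ell_0)$ or by $(\ell,\ell_1)$.

*No:* The value is at most $\delta$.

**Proof:**

Let $D=\lceil2/\delta^2\rceil$, and take a game from Fact A with $\delta'=\min\{\delta^2/4,\delta/D\}$. A new left vertex is a tuple $(u,e_1,\dots,e_D)$. We draw it by choosing $u$ from its marginal and then choosing $D$ independent edges at $u$. To draw a new edge, choose an index $d$ uniformly and join the tuple to the right end of $e_d$, using the map $\sigma_{e_d}$. Make this map bijective by appending to the right label a bit that identifies the preimage.

Suppose a labeling of the original game has value at least $1-\delta'$. Give each tuple the label of its vertex $u$, and let $U_0$ contain the tuples with a violated edge. Their weight is at most $D\delta'\le\delta$. Obtain $\ell_b$ by appending the bit $b$ to every right label. This gives the Yes case.

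Now suppose the original value is at most $\delta'$, and consider a labeling of the new game of value $\theta$. By the Cauchy–Schwarz inequality, two distinct random indices of a random tuple are both satisfied with probability at least $\theta^2-1/D$. Delete the appended bits. It follows that two independent edges at a random $u$ have intersecting preimage sets, for the labels of their right ends, with probability at least $\theta^2-1/D$.

Label $u$ with a random preimage along one random edge. This satisfies an independent edge with probability at least $(\theta^2-1/D)/2$. Hence $\theta^2\le2\delta'+1/D\le\delta^2$. ♦

### 4.2 The diamond gadget

We use the diamond graphs of Imase and Waxman [1991]. Start with one edge of cost 1, and call one of its ends the root. In step $i=1,\dots,L$, replace each edge by two parallel paths, numbered 0 and 1, each consisting of two edges of half the cost. The final graph $\Delta$ has total cost $2^L$.

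The $2^{2i-1}$ nodes created in step $i$ have *depth* $i$. Each has an *address* in $\{0,1\}^i$ recording the numbers of the paths it descends from. All addresses of length $i$ occur equally often.

Let $\Gamma=\{0,1\}^L$, with coordinatewise addition $\oplus$ modulo 2, and write $s|i$ for the first $i$ bits of $s$. For $s\in\Gamma$, the edges descending from paths numbered $s_1,\dots,s_L$ form a path $P(s)$ of cost 1. It starts at the root and contains every depth-$i$ node with address $s|i$.

**Proposition 10:**

For any design $H$ in $\Delta$, the average of $\lambda_H(\text{root},v)$ over the nodes $v$ of depth $i$ is at most $2c(H)/2^i$.

**Proof:**

After step $i$, node $v$ has two incident edges, and no edge is incident to two depth-$i$ nodes. Every path from $v$ to the root crosses the subgraph replacing one of these two edges, at a cost of at least $2^{-i}$. Thus $c(H)\ge2^{-i}\sum_v\lambda_H(\text{root},v)$. Divide by the number $2^{2i-1}$ of these nodes. ♦

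### 4.3 Proof of Theorem 8

Let $\Omega=\Gamma\times\Gamma$. The operator $N$ chooses one of the two components at random and resamples it uniformly. It is symmetric, and its nontrivial eigenvalues are $1/2$ and $0$. It always leaves at least one component unchanged.

Take $\tau,k$ from Fact B with $\varepsilon=1/(q2^L)$. Take a game from Proposition 9 with $\delta=\min\{2^{-L},\varepsilon\tau^2/k^2\}$. For $x\in\Omega^R$, write $x_{a,t}$ for component $t\in\{1,2\}$ of coordinate $a$. For $z\in\Gamma$, obtain $x\oplus z$ by adding $z$ to all $2R$ components.

*Construction.* Join two nodes $o,o'$ by a bridge of cost 1. For each left vertex $u$ and each $x\in\Omega^R$, attach a copy $\Delta(u,x)$ of $\Delta$ with root $o$. Scale its costs by the weight of $u$ divided by $|\Omega|^R$. Attach copies $\Delta(v,y)$ at $o'$ for the right vertices in the same way. On each side, the scale factors sum to 1.

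For each $i=1,\dots,L$, generate a random pair of nodes as follows.

*Step 1:* Draw an edge $e=(u,v)$ of the game and a uniform $x\in\Omega^R$.

*Step 2:* Independently for each label $a$, obtain $y_{\sigma_e(a)}$ by applying $N$ to $x_a$.

*Step 3:* Draw independent uniform $z,z'\in\Gamma$. Independently choose a uniform depth-$i$ node with address $z|i$ in $\Delta(u,x\oplus z)$, and a uniform depth-$i$ node with address $z'|i$ in $\Delta(v,y\oplus z')$.

Give every possible outcome the requirement $2^{L-i}$ and a price of $2^i$ times its probability. Then

$$\sum\pi_{uv}r_{uv}=L\,2^L. \tag{4.2}$$

Since $L$ and $R$ are constants, the construction takes polynomial time.

*Part (a).* For each $(b,t,s)\in\{0,1\}\times\{1,2\}\times\Gamma$, form a design containing

- the bridge;
- the path $P(s\oplus x_{\ell(u),t})$ in each $\Delta(u,x)$ with $u\notin U_0$;
- every edge of each $\Delta(u,x)$ with $u\in U_0$;
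- the path $P(s\oplus y_{\ell_b(v),t})$ in each $\Delta(v,y)$.

Each of these $4\cdot2^L$ designs is connected and costs at most $3+\delta2^L\le4$.

Consider a depth-$i$ pair generated from $(e,x,y,z,z')$. Since the shift $z'$ cancels, design $(b,t,s)$ contains the right node whenever $s|i=y_{\ell_b(v),t}|i$. It contains the left node whenever $u\in U_0$ or $s|i=x_{\ell(u),t}|i$.

If $u\in U_0$, fix any $b$ and $t$. Otherwise, choose $b$ with $\sigma_e(\ell(u))=\ell_b(v)$, and then choose $t$ with $x_{\ell(u),t}=y_{\ell_b(v),t}$. Such a $t$ exists by the definition of $N$. In both cases, $2^{L-i}$ values of $s$ give designs connecting the pair. Thus (2.1) holds with $q=1$, and $S_1\le16\cdot2^L$.

*Part (b).* Let $\Lambda=8+\log_2q$. By (4.2) and Proposition 1, it suffices to show that $\operatorname{rev}(H)\le\Lambda c(H)$ for every design $H$. A design without the bridge has no revenue, so assume that $H$ contains it.

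For a game vertex $u$, let $c_u$ be the unscaled cost of $H$ in $\Delta(u,x)$, averaged over $x$. Taking expectations over left vertices $u$ and right vertices $v$, we have

$$c(H)\ge1+\mathbb E\,c_u+\mathbb E\,c_v. \tag{4.3}$$

Fix $i\le L$ and $j\le q$. Let $f_u(x)$ be the probability, given $u$ and $x$, that the left node in Step 3 has $j$ edge-disjoint paths to $o$ in $H$. Define $f_v(y)$ similarly using $o'$. Let $\mu_{uij}$ and $\mu_{vij}$ be the means of these functions. Let $\varphi_{ij}$ be the probability that the depth-$i$ pair has $j$ edge-disjoint paths. All such paths pass through $o$ and $o'$, so

$$\varphi_{ij}\le\mathbb E\,[f_u(x)f_v(y)].$$

For each game vertex, list the labels with degree-$k$ influence at least $\tau$ in its function. Each list has at most $k/\tau$ entries. Call an edge $e$ *matched* if $\sigma_e$ sends some listed label to a listed label. Choosing labels at random from the lists satisfies each matched edge with probability at least $\tau^2/k^2$. Since the game has value at most $\delta$, the matched edges have total probability at most $\varepsilon$. Applying (4.1) to the other edges, after permuting coordinates by $\sigma_e$, gives

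$$\varphi_{ij}\le\tfrac12\,\mathbb E\,\mu_{uij}^{4/3}+\tfrac12\,\mathbb E\,\mu_{vij}^{4/3}+2\varepsilon. \tag{4.4}$$

Fix a game vertex $u$ on either side, and put $\zeta_i=2c_u/2^i$. The pair $(x\oplus z,z)$ is uniformly distributed, so Step 3 selects a uniform depth-$i$ node in a uniform copy belonging to $u$. Proposition 10 gives $\sum_j\mu_{uij}\le\zeta_i$. Since $0\le\mu_{uij}\le1$,

$$\sum_{j\le q}\mu_{uij}^{4/3}\le\min\{q,\ \zeta_i,\ \zeta_i^{4/3}\}.$$

If $c_u=0$, these sums vanish. Otherwise,

$$\sum_i2^i\sum_{j\le q}\mu_{uij}^{4/3}\ \le\ 2c_u\sum_i\min\{q/\zeta_i,\ 1,\ \zeta_i^{1/3}\}\ \le\ 2\Lambda c_u. \tag{4.5}$$

For the last inequality, note that $\zeta_i$ halves whenever $i$ increases by one. The terms with $\zeta_i>q$ sum to at most 2. At most $1+\log_2q$ terms have $1\le\zeta_i\le q$. The terms with $\zeta_i<1$ sum to at most $1/(1-2^{-1/3})<5$.

Combining (4.3), (4.4), and (4.5),

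$$\operatorname{rev}(H)=\sum_i2^i\sum_{j\le q}\varphi_{ij}\ \le\ \Lambda(\mathbb E\,c_u+\mathbb E\,c_v)+2^{L+2}q\varepsilon\ \le\ \Lambda\,c(H),$$

since $2^{L+2}q\varepsilon=4\le\Lambda$. ♦

## 5. Conclusions

We have established two limits on splitting strategies for nonunitary problems with edge duplication. The first is structural. For divisible connectivity levels, the forest+forest guarantee of Balakrishnan, Magnanti, and Mirchandani is the exact worst-case ratio of the best forest overlay. With parts of requirement up to $q\le K$, the worst-case ratio has order $\log(2K)/\log(2q)$. The second limit is computational. Unless P = NP, a polynomial algorithm must lose a factor of the same order even against the best split design.

These bounds apply to designs satisfying (2.1). They do not restrict methods that prune the superimposed network or route a path through several layers, as Jain's factor of 2 shows.

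Three questions remain. For $Q=\{1,\dots,K\}$, we have placed the worst-case ratio of forest overlays only between $1+\lfloor\log_2K\rfloor$ and $2\mathcal H_K-1$. For $q\ge2$, the bounds of Corollary 7 differ by a constant factor. Finally, we have not optimized the constant in Theorem 8, and do not know the exact approximation threshold.

## References

AGRAWAL, A., P. KLEIN, and R. RAVI. 1995. When Trees Collide: An Approximation Algorithm for the Generalized Steiner Problem on Networks. *SIAM J. Comput.*, **24**, 440-456.

BALAKRISHNAN, A., T. L. MAGNANTI, and P. MIRCHANDANI. 1994. Doubling or Splitting: Strategies for Modeling and Analyzing Survivable Network Design Problems. Working Paper, Massachusetts Institute of Technology.

BANG-JENSEN, J., A. FRANK, and B. JACKSON. 1995. Preserving and Increasing Local Edge-Connectivity in Mixed Graphs. *SIAM J. Discrete Math.*, **8**, 155-178.

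DINUR, I., S. KHOT, G. KINDLER, D. MINZER, and M. SAFRA. 2018. Towards a Proof of the 2-to-1 Games Conjecture? *Proc. of the 50th ACM Symposium on Theory of Computing*, 376-389.

DINUR, I., E. MOSSEL, and O. REGEV. 2009. Conditional Hardness for Approximate Coloring. *SIAM J. Comput.*, **39**, 843-873. Theorem numbering as in arXiv:cs/0504062.

GOEMANS, M. X., and D. J. BERTSIMAS. 1993. Survivable Networks, Linear Programming Relaxations and the Parsimonious Property. *Math. Prog.*, **60**, 145-166.

IMASE, M., and B. M. WAXMAN. 1991. Dynamic Steiner Tree Problem. *SIAM J. Discrete Math.*, **4**, 369-384.

ITAI, A., and M. RODEH. 1988. The Multi-tree Approach to Reliability in Distributed Networks. *Inform. and Comput.*, **79**, 43-59.

JAIN, K. 2001. A Factor 2 Approximation Algorithm for the Generalized Steiner Network Problem. *Combinatorica*, **21**, 39-60.

KHOT, S., G. KINDLER, E. MOSSEL, and R. O'DONNELL. 2007. Optimal Inapproximability Results for MAX-CUT and Other 2-Variable CSPs? *SIAM J. Comput.*, **37**, 319-357.

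KHOT, S., D. MINZER, and M. SAFRA. 2023. Pseudorandom Sets in Grassmann Graph Have Near-Perfect Expansion. *Ann. of Math.*, **198**, 1-92.

KHOT, S., and O. REGEV. 2008. Vertex Cover Might Be Hard to Approximate to within $2-\varepsilon$. *J. Comput. System Sci.*, **74**, 335-349.

KÖNEMANN, J., N. OLVER, K. PASHKOVICH, R. RAVI, C. SWAMY, and J. VYGEN. 2017. On the Integrality Gap of the Prize-Collecting Steiner Forest LP. arXiv:1706.06565.

LAU, L. C. 2005. Packing Steiner Forests. *Proc. of the 11th Conference on Integer Programming and Combinatorial Optimization*, 362-376.

O'DONNELL, R. 2014. *Analysis of Boolean Functions.* Cambridge University Press.
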